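# THE MINIMAX REGRET OF MUTUAL-INFORMATION-PRIVATE ONLINE CONVEX OPTIMIZATION IN EVERY GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal trade-off between regret and information leakage is determined for online convex optimization with users who may react to the learner's predictions. The result holds for every convex domain, norm, horizon $T$ and leakage budget, and is tight up to a dimension-free factor $O(\log T)$. The cost of privacy is governed by a rate-distortion quantity, the $\varepsilon$-entropy of martingales in the domain. The upper bound is attained by a mechanism that each user runs alone. The lower bound holds even for a trusted learner who sees all the data and limits only the total information in its predictions. On the unit ball of any norm on $\mathbb R^d$, a budget of $C$ nats per user adds $\tilde\Theta(\min\{T,\sqrt{dT/C}\})$ to the non-private regret.

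***Index Terms***— Online learning, privacy, mutual information, rate-distortion theory, martingales, mirror descent.

## 1. INTRODUCTION

In this paper, we ask how much an online learner must find out about its users in order to predict well. Zhang and Venkitasubramaniam [1] proposed that each user add Gaussian noise to a sub-gradient, so that at most $C$ nats reach the learner. For $L$-Lipschitz losses on a domain of Euclidean radius $B$, their regret bound is $BL\sqrt{T/(1-e^{-2C/d})}$.

This proposal raises two questions. What is the least regret compatible with a given leakage? And how much is lost by placing the mechanism on the users' side? A trusted learner could pool raw data from many users and spend the same total budget only on what matters.

We answer both questions. Let $R^{\rm us}$ and $R^{\rm tr}$ be the minimax regrets of user-side algorithms and trusted learners. Theorems 2 and 3 show that

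$$\max\Big\{\frac{V_T}{2},\frac{T\Delta(TC)}{128}\Big\}\le R^{\rm tr}\le R^{\rm us}\le 19V_T+12\big(\lceil\log_2T\rceil+2\big)\,T\Delta(TC).\tag{1}$$

Here $V_T$ is the non-private regret, up to constants. The quantity $\Delta(n)$ is the accuracy to which the steps of any martingale in the domain can be described with $n$ nats in total. In particular, $R^{\rm us}\le O(\log T)\,R^{\rm tr}$ in every geometry. We also show that both outer bounds in (1) are attained up to constants.

The main idea is to compress a user's message repeatedly until further compression no longer halves its rate. Such a message moves the learner's estimate by a step that is about as hard to describe as the message itself. The leakage can therefore be charged to the entropy of a martingale.

**Related work**

Duchi, Jordan and Wainwright [2] studied stochastic optimization under local mutual-information privacy. For particular norm balls and a class of unbiased gradient perturbations, they found that the error is multiplied by $\sqrt{d/C}$. Communication and local differential privacy constraints in $\ell_p$ geometries are treated in [3, 4]. Barnes and Özgür [5] give estimation lower bounds under mutual-information constraints for models with sub-Gaussian scores. Chen and Rakhlin [6] treat general problems under local differential privacy. Their general upper and lower bounds differ by the log-cardinality of the hypothesis class, which grows with the dimension. To our knowledge, no dimension-free characterization of regret under an information constraint was known.

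We use several earlier ideas. The maximal variation $V_T$ comes from repeated games with incomplete information [7]. Building a regularizer from a supremum over martingales follows Srebro, Sridharan and Tewari [8]. The minimax step in Lemma 3 follows Lattimore and György [9]. Causal rate-distortion theory goes back to Gorbunov and Pinsker [10], and the Gaussian smoothing in Section 4 is that of [11].

## 2. MUTUAL-INFORMATION-PRIVATE MIRROR DESCENT ALGORITHM

Let $\mathcal S\subset\mathbb R^d$ be compact and convex, let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$, and let $C>0$. We write $|\cdot|$ for the Euclidean norm, $g,g'$ for independent standard Gaussian vectors, and $w^t=(w_1,\dots,w_t)$. Information is measured in nats.

**Definition 1** (Online Convex Optimization). *In round $t$ the learner predicts $w_t\in\mathcal S$. User $t$ has a convex loss $f_t:\mathbb R^d\to\mathbb R$, which is $1$-Lipschitz for $\|\cdot\|$ and may depend on $w^t$. A population $F$ is a list of such rules $w^t\mapsto f_t$. The regret of an algorithm is*
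$$\sup_F\ \sup_{u\in\mathcal S}\ \mathbb E\sum_{t=1}^T[f_t(w_t)-f_t(u)].$$

The regret proof in [1] also applies to such reactive users.

**Definition 2** (Privacy Models). *In a **user-side** algorithm, the learner sees only the output $\tilde z_t$ of a channel with input $f_t$ and capacity at most $C$. The channel and $w_t$ may depend on $\tilde z^{t-1}$ and a random seed. A **trusted** learner sees $f_1,\dots,f_{t-1}$ before choosing $w_t$. It must satisfy $I(F;w^T)\le TC$ for every finitely valued random population $F$ independent of its seed. The infimal regrets in the two models are $R^{\rm us}$ and $R^{\rm tr}$.*

By the chain rule, a user-side algorithm satisfies the trusted constraint. Hence $R^{\rm tr}\le R^{\rm us}$.

The rate-distortion function of a random vector $X$ is
$$\rho_\varepsilon(X)=\inf\{I(X;Y):\mathbb E\|X-Y\|\le\varepsilon\}.$$
For finitely valued $X$, a finitely valued $Y$ attains the infimum, by Carathéodory's theorem applied to the posteriors of $X$. We write $\rho_\varepsilon(X\mid\mathcal F)$ for the value of $\rho_\varepsilon$ at the conditional law of $X$. We often use the Gaussian channel bound
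$$I(X;X+\sigma g)\le \mathbb E|X-a|^2/(2\sigma^2),\qquad a\in\mathbb R^d.\tag{2}$$

**Definition 3** (Martingale Entropy). *A simple martingale is an $\mathcal S$-valued martingale $(M_k,\mathcal F_k)$ of any finite length on a finite probability space. Taking suprema over simple martingales, set*
$$H(\varepsilon)=\sup\mathbb E\sum_k\rho_\varepsilon(M_k\mid\mathcal F_{k-1}),\qquad V_T=\sup\mathbb E\sum_{t=1}^T\|M_t-M_{t-1}\|,$$
*and let $\Delta(n)=\inf\{\varepsilon>0:H(\varepsilon)\le n\}$.*

**Lemma 1.** *(a) $H$ is finite, non-increasing, and tends to $0$ at infinity. For every integer $k\ge1$, $H(\varepsilon/k)\ge kH(\varepsilon)$.*

*(b) There are concave functions $\Gamma:\mathcal S\to[0,H(\varepsilon)]$ and $\Lambda:\mathcal S\to[0,V_T]$ such that every finitely valued $X\in\mathcal S$ satisfies*
$$\Gamma(\mathbb EX)-\mathbb E\Gamma(X)\ge\rho_\varepsilon(X),\qquad \Lambda(\mathbb EX)-\mathbb E\Lambda(X)\ge\mathbb E\|X-\mathbb EX\|-V_T/T.$$

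*Proof.* (a) Apply (2) with $\sigma=\varepsilon/\mathbb E\|g\|$ to each step. Martingale increments are orthogonal, so $H(\varepsilon)\le\max_{w\in\mathcal S}|w|^2/(2\sigma^2)$. For the last claim, average $k$ independent copies of a martingale and run them one after another. Each step is then a translate of an original step scaled by $1/k$.

(b) Let $\Gamma(m)$ and $v_s(m)$ be the suprema defining $H(\varepsilon)$ and $V_s$, restricted to $\mathbb EM_0=m$. Mixing martingales through $\mathcal F_0$ shows that they are concave.

Let $m=\mathbb EX$. Stepping from $m$ to $X$ and continuing with nearly optimal martingales gives the inequality for $\Gamma$. Stepping from $m$ directly to the initial value of the continuation, and using Jensen's inequality, gives
$$v_s(m)\ge\mathbb E\|X-m\|+\mathbb Ev_{s-1}(X).$$
Since $v_0=0$ and $v_T\le V_T$, averaging over $s$ proves the claim for $\Lambda=\frac1T\sum_{s=1}^Tv_s$. □

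For the rest of this section, fix $\varepsilon$ with $H(\varepsilon)\le TC$ and put $J=\lceil\log_2T\rceil+2$.

**Lemma 2** (Incompressible Summary). *Every finitely valued $X\in\mathcal S$ can be coupled with a finitely valued $X'$ so that*
$$\mathbb E[X\mid X']=X',\qquad\mathbb E\|X-X'\|\le2\varepsilon J,\qquad I(X;X')\le2\rho_\varepsilon(X')+C/2.$$

*Proof.* Put $X_0=X$. Given $X_i$, let $r_i=\rho_\varepsilon(X_i)$. Generate an optimal reproduction $Y_i$ from $X_i$ with fresh randomness, and put $X_{i+1}=\mathbb E[X_i\mid Y_i]$. Jensen's inequality gives $\mathbb E\|X_{i+1}-Y_i\|\le\varepsilon$, so $\mathbb E\|X_i-X_{i+1}\|\le2\varepsilon$.

The $X_i$ form a Markov chain. Hence $\mathbb E[X\mid X_i]=X_i$ and $I(X;X_i)\le r_{i-1}$. It remains to find $1\le i\le J$ with $r_{i-1}\le2r_i+C/2$. If there were none, then
$$r_0>2^{J-1}r_{J-1}>2^{J-2}C\ge TC,$$
which contradicts $r_0\le H(\varepsilon)$. □

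We now construct the regularizer. Fix $\eta>0$. Take a finite $\eta$-net $U\subset\mathcal S$ for $\|\cdot\|$ and a finite $\eta$-net $Z$ of the dual unit ball for $\|\cdot\|_*$. Let $P=\operatorname{conv}U$ and
$$\beta=V_T/T+\eta,\qquad\lambda=(4\varepsilon J+6\beta+2\eta)/C,\qquad G_0=\Lambda+2\lambda\Gamma.$$
Choose $w_1\in P$ with $G_0(w_1)\ge\sup_PG_0-\eta$, and put $G=\min\{G_0,G_0(w_1)\}$ on $P$. This function is concave. By Lemma 1, every finitely valued $X\in P$ satisfies
$$G(\mathbb EX)-\mathbb EG(X)\ge\mathbb E\|X-\mathbb EX\|+2\lambda\rho_\varepsilon(X)-\beta.\tag{3}$$

Let $\mathcal W$ consist of $w_1$ and the relative interior of $P$. For each $w\in\mathcal W$, fix an affine function $\ell_w\ge G$ on $P$ with $\ell_w(w)=G(w)$, taking $\ell_{w_1}$ constant. The Bregman divergence is $D(u,w)=\ell_w(u)-G(u)\ge0$. Apply (3) to the uniform law on $\{u,w\}$ and bound $G$ at the midpoint by $\ell_w$. This gives
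$$D(u,w)\ge\|u-w\|-2\beta.\tag{4}$$

**Lemma 3.** *For each $w\in\mathcal W$ there are finitely supported distributions $q^w$ and $(Q^w_z)_{z\in Z}$ on $\mathcal W$ such that, for all $z\in Z$ and $u\in P$,*
$$\langle z,w-u\rangle+\lambda\,\mathrm{KL}(Q^w_z\|q^w)+\mathbb E_{w'\sim Q^w_z}D(u,w')-D(u,w)\le\lambda C.\tag{5}$$

*Proof.* Call the left side $A_{z,u}(Q,q)$. It is affine in $u$, so it suffices to treat $u\in U$. On the convex set of finitely supported $(Q,q)$ with all $Q_z\ll q$, these finitely many functions are real-valued, convex and bounded below.

Suppose they cannot all be made smaller than $\lambda C$. By the separation theorem [12], some probability vector $\pi$ on $Z\times U$ satisfies $\mathbb E_\pi A\ge\lambda C$ for all $(Q,q)$. Mixing in a little of the uniform law gives a fully supported $\pi$ with $\mathbb E_\pi A>\lambda C-\eta$ for all $(Q,q)$.

Draw $(z,u)\sim\pi$, and put $X=\mathbb E[u\mid z]$ and $m=\mathbb Eu$. Generate $X'$ from $X$ by Lemma 2. Full support places $X$, and hence $X'$, in the relative interior of $P$. Let $Q_z$ be the law of $X'$ given $z$, and let $q$ be the law of $X'$. Then $\mathbb E\,\mathrm{KL}(Q_z\|q)=I(X;X')$. Also $\mathbb E[u\mid X']=X'$, so $\mathbb E\ell_{X'}(u)=\mathbb EG(X')$. Therefore
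$$\begin{aligned}\mathbb E_\pi A&=\mathbb E\langle z,w-X\rangle+\lambda I(X;X')+\mathbb EG(X')-G(m)-D(m,w)\\
&\le\big[\|w-m\|-D(m,w)\big]+\mathbb E\|X-X'\|+\lambda C/2\\
&\qquad+\big[\mathbb E\|X'-m\|+2\lambda\rho_\varepsilon(X')+\mathbb EG(X')-G(m)\big]\\
&\le2\beta+2\varepsilon J+\lambda C/2+\beta=\lambda C-\eta,\end{aligned}$$
where the brackets are bounded by (4) and (3). This is a contradiction. □

For each $w$, partition $[0,1)$ into intervals $E^w_{w'}$ of length $q^w(w')$. The resulting protocol is Algorithm 1. Its only state is the current prediction.

---
**Algorithm 1** Mutual-information-private mirror descent

1: **User:**
2: Given $w_t$, round a sub-gradient of $f_t$ at $w_t$ to a nearest $z_t\in Z$
3: Draw $w'\sim Q^{w_t}_{z_t}$
4: Send a uniform random point $\tilde z_t$ of $E^{w_t}_{w'}$
5: **Learner:**
6: Predict the point $w_{t+1}$ for which $\tilde z_t\in E^{w_t}_{w_{t+1}}$

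---

**Theorem 1** (Privacy Guarantee). *Every channel in Algorithm 1 has capacity at most $C$. For any joint law of the users' data, both $I(f_t;\tilde z_t)$ and $I(f_t;\tilde z_t\mid\tilde z^{t-1})$ are at most $C$.*

*Proof.* Taking $u=w$ in (5) gives $\mathrm{KL}(Q^w_z\|q^w)\le C$. Thus the law of $\tilde z_t$ given $(f_t,\tilde z^{t-1})$ has divergence at most $C$ from the uniform law on $[0,1)$. This bounds the capacity and gives $I(f_t,\tilde z^{t-1};\tilde z_t)\le C$. □

**Theorem 2** (Regret Guarantee). *Algorithm 1 has regret at most $19V_T+12JT\varepsilon+O(\eta)$ as $\eta\to0$. Consequently,*
$$R^{\rm us}\le19V_T+12JT\Delta(TC).$$

*Proof.* Given $u\in\mathcal S$, let $u'\in U$ be a nearest point. By convexity,
$$f_t(w_t)-f_t(u)\le\langle z_t,w_t-u'\rangle+\eta(1+\operatorname{diam}\mathcal S).$$
Sum (5) over the rounds and drop the KL terms. The Bregman divergences telescope, giving
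$$\mathbb E\sum_t\langle z_t,w_t-u'\rangle\le D(u',w_1)+\lambda CT.$$
Here $D(u',w_1)\le G(w_1)\le V_T+2\lambda TC$. The right side is therefore at most $V_T+3\lambda CT=19V_T+12JT\varepsilon+24\eta T$. Finally, let $\eta\downarrow0$ and $\varepsilon\downarrow\Delta(TC)$. □

## 3. CONVERSE IN THE TRUSTED SETTING

We first turn large entropy into a martingale that is hard to track. We then show that a learner with small regret must track it.

Let $(M_t,\mathcal G_t)_{t=0}^T$ be a simple martingale with underlying outcome $\omega$. Call a sequence $y_1,\dots,y_T$ *causal* if the law of $y^t$ given $\omega$ is $\mathcal G_{t-1}$-measurable for every $t$.

**Lemma 4.** *Let $n>0$ and $0<\delta<\Delta(n)$. There is a simple martingale $(M_t,\mathcal G_t)_{t=0}^T$ such that*
$$\sum_{t=1}^T\mathbb E\|M_t-a_t(y^t)\|\ge\delta T/64$$
*for every causal sequence with $I(\omega;y^T)\le n$ and all estimators $a_t$.*

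*Proof.* Put $\varepsilon=\delta/16$ and $H=H(\varepsilon)$. Lemma 1 gives $H>16n$. Choose a simple martingale $(N_k,\mathcal F_k)_{k\le K}$ whose rates $r_k=\rho_\varepsilon(N_k\mid\mathcal F_{k-1})$ satisfy $\mathbb E\sum r_k\ge3H/4$.

Let $\sigma$ be the first $k$ with $r_1+\dots+r_k\ge H/4$. The event $\{\sigma=k\}$ lies in $\mathcal F_{k-1}$, and $\mathbb E[\sum_{i\ge k}r_i\mid\mathcal F_{k-1}]\le H$. Thus $3H/4\le H/4+H\,\mathbb P(\sigma<\infty)$, and so $\mathbb P(\sigma<\infty)\ge1/2$.

Hold step $k$ for $\tau_k=\lceil r_kT/(4n)\rceil$ rounds. Formally, let $k(t)$ be the first $k\ge0$ with $\tau_1+\dots+\tau_k\ge t$, or $K$ if there is none. These are stopping times, so $M_t=N_{k(t)}$ is a martingale for $\mathcal G_t=\mathcal F_{k(t)}$. On $\{\sigma<\infty\}$ we have $\sum\tau_k\ge T$.

A *node* $v=(k,A)$ is an index $k$ together with an atom $A$ of $\mathcal F_{k-1}$. It determines a probability $p_v$, a rate $r_v$, and the interval $\mathcal T_v\subset\{1,\dots,T\}$ during which step $k$ is held. Keep only the nodes with $\mathcal T_v\ne\emptyset$. These have $r_v>0$, and $\sum_vp_v|\mathcal T_v|\ge T/2$. Define
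$$i_v=\sum_{t\in\mathcal T_v}I(\omega;y_t\mid y^{t-1},A).$$
The node active in round $t$, if any, is a function of $\omega$. Conditioning on it cannot increase $I(\omega;y_t\mid y^{t-1})$. The chain rule therefore gives $\sum_vp_vi_v\le n$.

Let $s$ be the first round of $\mathcal T_v$. The event $A$ lies in an atom of $\mathcal G_{s-1}$, so $y^s$ is independent of $\omega$ given $A$. Hence $I(N_k;y^t\mid A)$ vanishes for $t=s$ and is at most $i_v$ throughout $\mathcal T_v$.

By the definition of $r_v$, the error $\mathbb E[\|M_t-a_t\|\mid A]$ exceeds $\varepsilon$ at $t=s$. If $i_v<r_v$, it exceeds $\varepsilon$ throughout $\mathcal T_v$. If $i_v\ge r_v$, the remaining rounds number at most $r_vT/(4n)\le i_vT/(4n)$. The total error is thus at least
$$\varepsilon\sum_vp_v\Big(|\mathcal T_v|-\frac{i_vT}{4n}\Big)\ge\frac{\varepsilon T}{4}.\qquad\square$$

**Lemma 5.** *For every trusted learner and simple martingale $(M_t,\mathcal G_t)_{t=0}^T$, there is a population $F_\omega$ of linear losses under which the predictions are causal and $I(\omega;w^T)\le TC$. The learner's regret is at least $\frac12\sum_t\mathbb E\|M_t-\mathbb E[M_t\mid w^t]\|$.*

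*Proof.* We define the rules inductively. The first $t-1$ rules determine the joint law of $(\omega,w^t)$. Let $a_t=\mathbb E[M_t\mid w^t]$, and choose $\xi_t$ with $\|\xi_t\|_*\le1$ and $\langle\xi_t,M_t-a_t\rangle=\|M_t-a_t\|$. Set
$$z_t=\tfrac12\big(\xi_t-\mathbb E[\xi_t\mid w^t]\big),\qquad f_t(w)=-\langle z_t,w\rangle.$$
This loss is $1$-Lipschitz and depends only on $w^t$ and $\mathcal G_t$. So the predictions are causal, and $I(\omega;w^T)=I(F_\omega;w^T)\le TC$.

Use the comparator $M_T$, which is fixed once $\omega$ is fixed. Causality gives $\mathbb E[M_T\mid\mathcal G_t,w^t]=M_t$, and by construction $\mathbb E[z_t\mid w^t]=0$. Hence
$$\mathbb E[f_t(w_t)-f_t(M_T)]=\mathbb E\langle z_t,M_t-a_t\rangle=\tfrac12\mathbb E\|M_t-a_t\|.$$
Sum over $t$ and select an outcome $\omega$ that does at least as well as the average. □

**Theorem 3** (Regret Lower Bound). $R^{\rm tr}\ge\max\{V_T/2,\ T\Delta(TC)/128\}$.

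*Proof.* Lemmas 4 and 5 give the second term. For the first, repeat the construction of Lemma 5, conditioning on $\mathcal G_{t-1}$ instead of $w^t$. Then $a_t=M_{t-1}$, and causality gives $\mathbb E\langle z_t,w_t\rangle=0$. The average regret is $\frac12\sum_t\mathbb E\|M_t-M_{t-1}\|$. These losses do not depend on the predictions. □

This completes the proof of (1). Letting $C\to\infty$ confirms that $V_T$ is the non-private regret up to constants.

## 4. EXPLICIT RESULTS

We first evaluate (1) when $\mathcal S$ is the unit ball of $\|\cdot\|$. We use four standard facts.

**(F1)** Let $\kappa\ge1$ be the Gaussian $K$-convexity constant of the norm. Every measurable $\nu:\mathbb R^d\to\mathcal S$ satisfies $\mathbb E_{g'}\|\mathbb E_g[\nu(g)\langle g,g'\rangle]\|\le\kappa$. Moreover $\kappa=O(\log 2d)$, and in suitable linear coordinates $\mathbb E\|g\|\le\kappa$ and $\mathbb E\|g\|_*\le d$ [13, Chs. 2–3].

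**(F2)** A smooth Lipschitz map $\phi:\mathbb R^d\to\mathbb R^d$ satisfies $\mathbb E\|\phi(g)-\mathbb E\phi(g)\|\le\frac\pi2\mathbb E\|\nabla\phi(g)g'\|$ [14].

**(F3)** Write $h$ for differential entropy. For any norm with unit ball $K$, $h(X)\le\log\operatorname{vol}K+d\log(e\,\mathbb E\|X\|_K)$. This follows by comparison with a density proportional to $e^{-a\|x\|_K}$.

**(F4)** Let $\mu$ be $\mathcal N(0,a^2I)$ conditioned on a convex body. The Brenier map $\zeta$ from $g$ to $\mu$ is $a$-Lipschitz [15]. Its derivative is almost everywhere positive definite, and $h(\mu)=h(g)+\mathbb E\log\det\nabla\zeta(g)$.

In the setting of (F4), put $\zeta_s(x)=\mathbb E\zeta(x+\sqrt{1-s}\,g)$ for $s<1$. This smooth map has positive definite derivative, so it is injective. For a standard Brownian motion $b_s$, the process $M_s=\zeta_s(b_s)$ is a martingale in the interior of the body. Change of variables and concavity of $\log\det$ give, for $0\le s<s'<1$,
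$$h(M_{s'}\mid b_s)=h(g)+\tfrac d2\log(s'-s)+\mathbb E\log\det\nabla\zeta_{s'}(b_{s'})\ge h(\mu)+\tfrac d2\log(s'-s).\tag{6}$$

**Theorem 4** (Unit Balls). *If $\mathcal S$ is the unit ball of $\|\cdot\|$, then*
$$\frac1{2e^2\sqrt{n/d+2}}\le\Delta(n)\le\min\{1,3\kappa\sqrt{d/n}\}.$$
*Hence $R^{\rm us}$ and $R^{\rm tr}$ both equal $V_T+\min\{T,\sqrt{dT/C}\}$ up to a factor $O(\log 2d\,\log 2T)$.*

*Proof.* *Upper bound.* Since $H(1)=0$, assume $\varepsilon<1$ and put $\sigma=\varepsilon/(3\kappa)$. In the coordinates of (F1), let
$$\Phi(\theta)=\tfrac12|\theta|^2+\mathbb E\|\theta+g\|_*,$$
and let $\psi$ be its convex conjugate. Since $\Phi\ge\|\cdot\|_*$ and $\Phi(0)\le d$, we have $-d\le\psi\le0$ on $\mathcal S$.

Let $X\in\mathcal S$ have mean $m$, and put $\Theta=\nabla\psi(X)$ and $\Xi=\Theta+\sigma g$. The function $\Phi$ is $1$-strongly convex, so duality of Bregman divergences and (2) give
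$$\mathbb E\psi(X)-\psi(m)\ge\tfrac12\mathbb E|\Theta-\nabla\psi(m)|^2\ge\sigma^2I(X;\Xi).\tag{7}$$

Let $\nu$ be the almost everywhere defined gradient of $\|\cdot\|_*$, which takes values in $\mathcal S$. Put $\phi(x)=\mathbb E\nu(x+\sqrt{1-\sigma^2}\,g)$ and decode by $Y=\Xi+\phi(\Xi)$. Then $\mathbb E[Y\mid\Theta]=\nabla\Phi(\Theta)=X$. Gaussian integration by parts and (F1) give $\mathbb E\|\nabla\phi(x)g'\|\le\kappa/\sqrt{1-\sigma^2}$ for every $x$. By (F2),
$$\mathbb E\|Y-X\|\le\sigma\kappa+\frac{\pi\sigma\kappa}{2\sqrt{1-\sigma^2}}\le\varepsilon.$$
Summing (7) along a martingale yields $H(\varepsilon)\le d/\sigma^2=9\kappa^2d/\varepsilon^2$.

*Lower bound.* Let $X$ have a density on $\mathcal S$. Let $\bar X$ be its conditional expectation on a finite partition into cells of diameter at most $\varepsilon$. Jensen's inequality, Lemma 1 and (F3) give
$$\Gamma(\mathbb EX)-\mathbb E\Gamma(X)\ge\rho_\varepsilon(\bar X)\ge\rho_{2\varepsilon}(X)\ge h(X)-\log\operatorname{vol}\mathcal S-d\log(2e\varepsilon).$$
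Apply this conditionally to the martingale in (6), with body $\mathcal S$, at times $s=i/(N+1)$ for $0\le i\le N$. As $a\to\infty$ we have $h(\mu)\to\log\operatorname{vol}\mathcal S$, so
$$H(\varepsilon)\ge Nd\log\frac1{2e\varepsilon\sqrt{N+1}}.$$
The choices $N=\lfloor n/d\rfloor+1$ and $\varepsilon=1/(2e^2\sqrt{N+1})$ give $H(\varepsilon)>n$. □

On the Euclidean ball, where $V_T\asymp\sqrt T$, the algorithm of [1] is therefore optimal up to a constant even among trusted learners. On the cube with the $\ell_\infty$ norm, its guarantee is at least $d\sqrt{T/(2C)}$. For $C\le1$ and $TC\ge d$, the optimum there is $\tilde\Theta(\sqrt{dT/C})$.

On unit balls, the user-side rate does not depend on users being reactive. For the term $V_T$ this was shown in Theorem 3. The next theorem handles the other term.

**Theorem 5** (Fixed Loss Sequences). *If $\mathcal S$ is the unit ball of $\|\cdot\|$, every user-side algorithm has regret at least $c\min\{T,\sqrt{dT/C}\}$ on some fixed sequence of losses, where $c>0$ is universal.*

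*Proof.* Let $B_2$ be the Euclidean unit ball. By Milman's ellipsoid theorem [13, Ch. 7], there are coordinates in which $S_0=\mathcal S\cap B_2$ and $K_0=\mathcal S^\circ\cap B_2$ both have volume at least $c_1^d\operatorname{vol}B_2$, with $c_1>0$ universal. Apply (F4) to $K_0$ with $a=d^{-1/2}$. Then $h(\mu)\ge\log\operatorname{vol}K_0-d/2$.

Let $s\le1/2$ and $\theta\sim\mathcal N(0,sI)$. Given $\theta$, draw independent $x_t\sim\mathcal N(\theta,(1-s)I)$ and put
$$f_t(w)=\tfrac12\Big(\min_{u\in S_0}\|w-u\|-\langle\zeta(x_t),w\rangle\Big).$$
The conditional mean of $\zeta(x_t)$ is $\bar z=\zeta_s(\theta)$. Santaló's inequality gives $\operatorname{vol}S_0^\circ\le c_1^{-d}\operatorname{vol}B_2$. So (6) and (F3) give $\mathbb E\max_{u\in S_0}\langle\bar z,u\rangle\ge c_2\sqrt s$, with $c_2=c_1^2e^{-3/2}$.

Fix the learner's seed. By [5, Cor. 2], the Fisher information of $\tilde z^T$ about $\theta$ has trace at most $2I_\theta(x^T;\tilde z^T)/(1-s)\le4TC$. The Gaussian logarithmic Sobolev inequality, applied to the posterior, then gives $I(\theta;\tilde z^T)\le2sTC$.

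Let $p_t\in S_0$ be nearest to $w_t$, so that $f_t(w_t)\ge-\frac12\langle\zeta(x_t),p_t\rangle$. For fixed $p\in B_2$, Gaussian concentration shows that $\langle\bar z,p\rangle$ is centered sub-Gaussian with variance proxy $s/d$. The Donsker–Varadhan inequality gives
$$\mathbb E\langle\bar z,p_t\rangle\le\sqrt{2(s/d)I(\theta;\tilde z^T)}\le2s\sqrt{TC/d}.$$
The average regret is thus at least $\frac T2(c_2\sqrt s-2s\sqrt{TC/d})$. Take $\sqrt s=\min\{\frac12,\frac{c_2}4\sqrt{d/(TC)}\}$. □

The Euclidean ball attains the left end of (1) up to a constant. The next example attains the right end.

**Example 1** (The logarithm is necessary). Write $w=(w_{(1)},\dots,w_{(L)})$ with $w_{(j)}\in\mathbb R^{4^j}$, and let $\|w\|=\sum_j2^{-j}|w_{(j)}|$. Let $\mathcal S$ be the Euclidean unit ball, $C=1$ and $T=L4^L$. We show that $V_T+T\Delta(T)=O(\sqrt T)$ while $R^{\rm tr}=\Omega(\sqrt T\log T)$.

Since $\|\cdot\|\le|\cdot|$, we have $V_T\le\sqrt T$. Let $X$ be centered with $\mathbb E|X|^2=b^2$. If $b\le\varepsilon$, then $\rho_\varepsilon(X)=0$. Otherwise, let $i$ be least with $2^{-i}b\le\varepsilon/2$. Discard the blocks $j>i$, and add Gaussian noise of standard deviation $\varepsilon2^{j-i-2}$ to each coordinate of block $j\le i$. The distortion is at most $\varepsilon$, and the information is at most
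$$\sum_{j\le i}\tfrac12\,4^j\log(1+4\cdot16^{i-j})=O(4^i)=O(b^2/\varepsilon^2).$$
Thus $H(\varepsilon)=O(\varepsilon^{-2})$, and $\Delta(T)=O(T^{-1/2})$.

For the lower bound, note that $\mathcal S$ contains the product of the Euclidean balls of radius $L^{-1/2}$ in the blocks. By Theorem 4 and scaling, each factor has $\Delta(2T/L)\ge1/(4e^2\sqrt T)$. Take independent martingales from Lemma 4 in the factors, and apply Lemma 5 to their product. Independence gives $\sum_jI(\omega_j;w^T)\le T$, so at least half of the blocks have $I(\omega_j;w^T)\le2T/L$. Their tracking errors add, giving regret $\Omega(L\sqrt T)$.

**Example 2** (Static entropy is too small). Let $\mathcal S$ be the set of unit flows from the root to the leaves of a $k$-ary tree of depth $k$, with $k$ large and even. Let $\|w\|=\max_v\sum_{c\text{ child of }v}|w_c|$.

The set $\mathcal S$ has $k^k$ vertices, so $V_T\le\sqrt{2Tk\log k}$ by [7]. To cover $\mathcal S$ at scale $2\delta$, call a node heavy if its flow exceeds $\delta$. Record the heavy subtree, which has at most $1/\delta$ leaves, and round its flows to multiples of $\delta^2$. At most $1/\delta$ heavy nodes send more than $\delta$ to their light children. Describe each such group by a $\delta$-net of the $\ell_1^k$ ball, and set all other coordinates to zero. The log-covering number is $O(\delta^{-1}k\log(k/\delta))$, so Dudley's entropy integral is $O(\sqrt{k\log k})$.

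Both quantities suggest that about $k\log k$ rounds suffice when $C=1$. However, consider the conditional mean of a uniform random path revealed level by level. At each level, first reveal a random half of the children that contains the next node, and then reveal the node. A reproduction of the first step with distortion $1/10$, thresholded at $1/k$, identifies that half with at most $k/10$ expected errors. This requires at least $\log\binom k{k/2}-kh_2(1/10)\ge k/4$ nats, where $h_2$ is the binary entropy. Hence $H(1/10)\ge k^2/4$. By Theorem 3, the regret at $C=1$ is $\Omega(T)$ for all $T<k^2/4$.

## 5. CONCLUSION

We characterized the minimax regret of mutual-information-private online convex optimization by martingale entropy, up to a dimension-free factor $O(\log T)$. Users acting alone match, within this factor, any trusted learner with the same total leakage.

The result has three limits. The channels in Algorithm 1 come from a minimax argument, and we do not claim that they are efficiently computable. The general converse uses reactive users, and Theorem 5 removes this assumption only for user-side algorithms on unit balls. Finally, the trusted budget bounds the total information $I(F;w^T)$, which differs from the per-user conditional information of [16].
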